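# The Limits of Finest-Partition Convexity in Multiple Description and Two-Resolution Scalar Quantizers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Effros's polynomial-time design of optimal fixed-rate multiple description and multiresolution scalar quantizers rests on a property of squared error: some optimal code has intervals as its finest codecells. We study how far this property extends. Consider continuous distortion measures that grow strictly and without bound and give a single threshold between any two codewords. For multiple description codes of total rate at least three bits, the property holds for all finite sources and loss distributions exactly when the measure is a Bregman divergence, up to a source weight and a change of coordinate. For two descriptions of equal rate, this characterization assumes the Monge condition. For two-resolution codes with distortion $|x-y|^\gamma$, at any rates, the property holds exactly when $2\le\gamma\le3$. For multiple description codes with $\gamma\ge1$, the worst-case penalty for imposing it grows exponentially in $\gamma$.**

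## I. Introduction

A multiple description scalar quantizer sends several indices for each source symbol, and the decoder uses whichever ones arrive. A multiresolution quantizer is the special case in which the received indices always form a prefix. Each set of received indices partitions the alphabet into codecells, and the full set gives the finest partition. This paper asks for which distortion measures the finest partition of an optimal fixed-rate code can be taken to consist of intervals.

Earlier work on exact design follows two lines. The first requires convex codecells in every partition [2], [3]. Under this assumption, both exact and iterative methods handle broad classes of distortion measures [3], [4]. However, the assumption can exclude every optimal code [2], [5], even for continuous sources [6].

The second line is the algorithm of Effros [1], which finds a global optimum in time polynomial in the alphabet size at fixed rates. It relies on a theorem of Muresan and Effros ([2, Theorem 6], [1, Theorem 2]): under squared error, some optimal code has convex codecells in its finest partition. The proof uses a cancellation of quadratic terms that also underlies Vaishampayan's encoder [7]. For conventional quantizers, convex codecells are optimal for every increasing function of $|x-y|$, so the restriction to squared error might appear technical.

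We show that it is essential. For multiple description codes, under the hypotheses listed in the abstract, the theorem extends to weighted Bregman divergences and to nothing else (Theorem 1). Among the powers $|x-y|^\gamma$ with $\gamma\ge1$, only $\gamma=2$ survives. Two-resolution codes behave differently, and the powers that survive are exactly $2\le\gamma\le3$ (Theorem 2). Section IV measures the cost of failure.

The sufficiency of the Bregman form combines the argument of [1], [2] with the known linearity of Bregman bisectors [8]. To our knowledge, its necessity and the range $2\le\gamma\le3$ are new. Bregman divergences have previously been characterized by optimality of the conditional mean [9], by the agreement of two notions of information [10], and by bias–variance decompositions [11]. Our hypothesis concerns only the order of symbols in optimal codes, and no differentiability is assumed.

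## II. Preliminaries

### A. Multiple Description and Multiresolution Scalar Quantizers

A source is a finite alphabet $\mathcal X\subset\mathbb R$ of size $N$ with positive probabilities $p(x)$. Fix integer rates $R_1,\dots,R_M\ge1$, and put $K_m=2^{R_m}$ and $K=\prod_mK_m$. An encoder $\alpha$ assigns each symbol an index $r\in\prod_m\{0,\dots,K_m-1\}$. The reception pattern $b\in\{0,1\}^M$ has probability $q(b)$. Under this pattern the decoder sees $r_b=(r_m:b_m=1)$ and outputs the codeword $\beta_b(r_b)\in\mathbb R$. For a distortion measure $d$, an optimal code minimizes

$$J=\sum_xp(x)\,j(x,\alpha(x)),\qquad j(x,r)=\sum_bq(b)\,d(x,\beta_b(r_b)).$$

For multiresolution codes, $q$ is supported on the patterns $1^m0^{M-m}$, $1\le m\le M$, whose probabilities are written $q(m)$.

The symbols sharing a value of $r_b$ form a codecell of the partition $\mathcal P_b$. An *interval code* is one in which every codecell of $\mathcal P_{1^M}$ consists of consecutive symbols. For a given code type and rate vector, $d$ has the *interval property* if, for every source and every $q$, some optimal code is an interval code.

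Call a code *canonical* if it sends each $x$ to the lexicographically first minimizer of $j(x,\cdot)$. Re-encoding any optimal code gives a canonical optimal code. Two cells *interleave* if a symbol of one lies between two symbols of the other. In a canonical code, cells $r$ and $s$ cannot interleave when $j(\cdot,r)-j(\cdot,s)$ is a positive function times a monotone function.

### B. Distortion Measures

Write $f_{y,y'}(x)=d(x,y)-d(x,y')$. A continuous $d:\mathbb R^2\to[0,\infty)$ is *regular* if it satisfies two conditions.

- (D1) $d(x,x)=0$, and $d(x,y)$ increases strictly to infinity as $y$ moves away from $x$ in either direction.
- (D2) For $y<y'$, the function $f_{y,y'}$ has exactly one zero, the threshold $t(y,y')$.

It follows that $y<t(y,y')<y'$, that $f_{y,y'}(x)$ has the sign of $x-t(y,y')$, and that $t$ is continuous and strictly increasing in each argument. Optimal codes exist, and their codewords that are used with positive probability lie in the convex hull of $\mathcal X$.

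The measure is *Monge* if $f_{y,y'}$ is nondecreasing whenever $y<y'$. If $\rho$ is continuous, vanishes at $0$, and increases strictly to infinity on both sides, then $\rho(x-y)$ is regular. It is also Monge if $\rho$ is convex.

A *weighted Bregman divergence* has the form

$$d(x,y)=w(x)\big[\Phi(\sigma(x))-\Phi(\sigma(y))-\Phi'(\sigma(y))(\sigma(x)-\sigma(y))\big],\tag{1}$$

where $w$ is positive and continuous, $\sigma$ is continuous and strictly increasing, and $\Phi$ is differentiable and strictly convex on $\sigma(\mathbb R)$. The weight $w$ can be absorbed into $p$, and $\sigma$ only relabels the line. Neither can affect the interval property.

### C. Sources with Widely Separated Probabilities

The counterexamples require control of globally optimal codes. We obtain it by choosing probabilities so unequal that the symbols select their indices one at a time, as in a serial dictatorship.

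List the alphabet as $z_1,\dots,z_N$, in any order. The *leader* of a codecell is its earliest symbol. Given the indices of $z_1,\dots,z_{i-1}$, the *price* of index $r$ for $z_i$ is $\sum_bq(b)d(z_i,\ell_b)$. The sum is over those $b$ for which an earlier symbol has description $r_b$, and $\ell_b$ is the earliest such symbol.

*Lemma 1:* Fix a regular $d$, a distribution $q$, a list, and $n\le N$. Suppose that $\sum_{k>i}p(z_k)\le\zeta p(z_i)$ for all $i\le n$. If $\zeta$ is small enough, every optimal code gives each of $z_1,\dots,z_n$ an index of least price. Moreover, when $q(b)>0$, the codeword of a cell of $\mathcal P_b$ led by one of these symbols tends to its leader as $\zeta\to0$, uniformly over optimal codes.

*Proof:* Let $D$ bound $d$ on the convex hull of $\mathcal X$. Take an optimal code, $i\le n$, and an index $r$. Reassign $z_i$ to $r$, and move to $z_i$ every codeword $\beta_b(r_b)$ that no earlier symbol uses. Earlier symbols keep their costs, and each later symbol's cost rises by at most $D$. Optimality gives

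$$j(z_i,\alpha(z_i))\le\sum_{b:\ r_b\text{ used earlier}}q(b)\,d(z_i,\beta_b(r_b))+\zeta D.\tag{2}$$

Taking $r=\alpha(z_i)$ shows that $q(b)d(z_i,y)\le\zeta D$ for the codeword $y$ of any cell of $\mathcal P_b$ led by $z_i$. This proves the second claim. The two sides of (2) are therefore within $o(1)$ of the prices of $\alpha(z_i)$ and $r$. Only finitely many prices are possible, so the first claim follows. ■

## III. Codecell Convexity

### A. Multiple Description Codes Require a Bregman Divergence

*Theorem 1:* Fix $M\ge2$ and rates with $\sum_mR_m\ge3$. Let $d$ be regular. If $M=2$ and $R_1=R_2$, assume also that $d$ is Monge. Then $d$ has the interval property for multiple description codes at these rates if and only if it is a weighted Bregman divergence. If the property fails, it fails for a source with at most $K+2$ symbols.

For necessity it suffices to treat two descriptions with $K_1\le K_2$ and $K_2\ge4$. Indeed, if $M\ge3$, single out a description of least rate and choose $q$ so that the others always arrive together. This gives two descriptions with $K_1<K_2$.

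The next two lemmas use this setting and the following notation. Take

$$a<c<\theta<c'<a'\quad\text{with}\quad t(a,a')=t(c,c')=\theta,$$

and put $f=f_{a,a'}$, $g=f_{c,c'}$, and $W=(t(c,\theta),t(\theta,c'))$. The first lemma forces an optimal encoder to record the sign of $f-\lambda g$.

*Lemma 2:* Let $\lambda>0$, with $\lambda>1$ if $K_1=K_2$. Put $h=f-\lambda g$, and let $T\subset W$ be a finite set on which $h\ne0$. For every sufficiently large $\omega$ there is an $\eta>0$ with the following property.

Suppose that $u_1,u_2$ lie within $\eta$ of $\theta$ and satisfy

$$|h(u_2)|<\omega\,d(u_2,u_1).\tag{3}$$

Let $q(10):q(01):q(11)=1:\lambda:\omega$ and $q(00)=0$. Then there is a source with $K+|T|$ symbols for which every optimal code has two distinct finest cells $C_-$ and $C_+$, each containing one of $u_1,u_2$. Every $x\in T\cup\{u_1\}$ with $h(x)\neq0$ lies in $C_{\operatorname{sign}h(x)}$.

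*Proof:* View the indices as entries of a $K_1\times K_2$ matrix. By Lemma 1, it suffices to build a list for which every sequence of least-price choices has the stated outcome. A *filler* is a new symbol outside $[a,a']$. All symbols other than $u_1,u_2$ are chosen independently of $\omega$.

*Stage 1.* List $a,a'$, then $K_2-4$ fillers, then $c,c'$. Each symbol takes a new column. The first $K_1$ also take new rows, and each remaining symbol takes a row whose leader gives it least distortion. Now all rows and columns have leaders, and we name them by these leaders.

For an entry $e=(y,y')$, put $S_e(x)=d(x,y)+\lambda d(x,y')$. Up to normalization, its price is $S_e(x)$ if it is vacant and $S_e(x)+\omega d(x,\ell)$ if it has leader $\ell$. Define

$$r=(a,c'),\qquad s=(a',c),\qquad\text{so that}\quad S_r-S_s=h.$$

If $K_1<K_2$, then $K_1\le K_2-2$, so $c$ and $c'$ occupy $(a,c)$ and $(a',c')$. If $K_1=K_2$, exactly the diagonal is occupied. In both cases $r$ and $s$ are vacant.

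*Stage 2, used only if $K_1=K_2$.* Let $E$ be the set of vacant entries with $S_e(c)<\min\{S_r(c),S_s(c)\}$. Both $S_r(c)=d(c,a)+\lambda d(c,c')$ and $S_s(c)=d(c,a')$ exceed $d(c,a)$ and $d(c,c')$. Hence $E$ contains $(a,c)$ and $(c',c)$.

List $|E|$ symbols just to the left of $c$, close enough that each prefers every vacant entry in $E$ to every vacant entry outside $E$. For large $\omega$, they fill exactly $E$. The same procedure just to the right of $c'$ ensures that $(a',c')$ and $(c,c')$ are occupied. It also leaves $r$ and $s$ vacant.

In either case, every vacant $e\ne r,s$ now satisfies

$$S_e(\theta)>S_r(\theta)=S_s(\theta).\tag{4}$$

To check this, put $A=d(\theta,a)$ and $C=d(\theta,c)$, so that $A>C$ and $S_r(\theta)=A+\lambda C$. If $K_1<K_2$, this value is the minimum of $S_e(\theta)$ and is attained only on $\{a,a'\}\times\{c,c'\}$. If $K_1=K_2$, a column other than $c,c'$ gives at least $C+\lambda A>A+\lambda C$, and a filler row also gives more than $A+\lambda C$. This leaves only $\{a,a',c,c'\}\times\{c,c'\}$. In both cases all remaining entries except $r,s$ are occupied.

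*Stage 3.* List $u_1,u_2$, and then enough fillers to bring the length of the list to $K$. Fix a closed neighborhood $U\subset(c,c')\setminus T$ of $\theta$ on which the entries in (4) satisfy $S_e>\max\{S_r,S_s\}$. For large $\omega$, uniformly over $u_1,u_2\in U$, each symbol of this stage prefers every vacant entry to every occupied one. The only possible exception is that $u_2$ might prefer the entry of $u_1$.

Thus $u_1$ takes one of $r,s$, namely $r$ if $h(u_1)<0$ and $s$ if $h(u_1)>0$. By (3), $u_2$ takes the other. The fillers occupy the rest of the matrix.

*Stage 4.* List $T$. Every entry other than $r,s$ has a leader $\ell\notin(c,c')$, and $d(x,\ell)>d(x,\theta)$ for $x\in W$. Suppose first that the leaders of $r$ and $s$ are both replaced by $\theta$ in the price formula. For large $\omega$, the unique cheapest entry for $x\in T$ is then $r$ if $h(x)<0$ and $s$ if $h(x)>0$. These finitely many strict inequalities persist for the true leaders when $\eta$ is small. Take $C_-=r$ and $C_+=s$. ■

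*Lemma 3:* Under the hypotheses of Theorem 1, suppose that the interval property holds for all sources with at most $K+2$ symbols. Then

1. $f/g$ is constant on $W\setminus\{\theta\}$;
2. $d(x,\theta)=o(|g(x)|)$ as $x\to\theta$.

*Proof:* The ratio $f/g$ is positive. If $d$ is Monge, then $f-g=f_{a,c}+f_{c',a'}$ is nondecreasing and vanishes at $\theta$, so $f/g\ge1$.

Suppose that the ratio differs at two points $x_1<\theta<x_2$ of $W$. Any $\lambda$ strictly between the two values is allowed in Lemma 2. Since $g$ changes sign at $\theta$, the values $h(x_1)$ and $h(x_2)$ have the same nonzero sign. Apply Lemma 2 with $T=\{x_1,x_2\}$, $u_2=\theta$, and $u_1\ne\theta$ close to $\theta$. In every optimal code, one cell contains $x_1$ and $x_2$ but omits one of $u_1,u_2$. This is a contradiction. Every value of the ratio on the left therefore equals every value on the right, which proves the first claim.

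For the second, choose $\lambda>1$ different from this constant. Then $h$ is a nonzero multiple of $g$ on $W$. If the claim fails, there are $\delta>0$ and a sequence tending to $\theta$ from one side along which $d(x,\theta)\ge\delta|h(x)|$.

Let $T=\{x_0\}$ with $x_0\in W$ on that side, and take $\omega>1/\delta$ large. Choose $u_2$ from the sequence, within $\eta$ of $\theta$ and strictly between $\theta$ and $x_0$. Then $|h(u_2)|<\omega d(u_2,\theta)$, so (3) holds for some $u_1$ strictly between $\theta$ and $u_2$. By Lemma 2, $u_1$ and $x_0$ share a cell that omits $u_2$, again a contradiction. ■

*Proof of Theorem 1:* Under (1), $j(x,r)-j(x,s)$ is $w(x)$ times an affine function of $\sigma(x)$. Every canonical code is then an interval code. For the converse, we derive (1) from the two conclusions of Lemma 3.

*Step 1: Distortion differences are locally two-dimensional.* Fix $\theta_0$ and $v>0$. The set $Y=\{y:d(\theta_0,y)\ge2v\}$ consists of a left half-line $Y_-$ and a right half-line $Y_+$. For each $\theta$, let $c_\theta<\theta<c'_\theta$ solve $d(\theta,\cdot)=v$. These points depend continuously on $\theta$. Choose an open interval $U\ni\theta_0$ such that

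$$d(\theta,y)>v,\qquad d(x,\theta)<\min\{d(x,c_\theta),d(x,c'_\theta)\}$$

for all $x,\theta\in U$ and $y\in Y$. Let $\psi_\theta$ be the restriction of $f_{c_\theta,c'_\theta}$ to $U$. Lemma 3 gives, for $y\in Y_-$ and $y'\in Y_+$,

$$t(y,y')=\theta\in U\ \Longrightarrow\ f_{y,y'}|_U\text{ is a positive multiple of }\psi_\theta.\tag{5}$$

Take $\theta_1<\theta_2$ in $U$. Choose $y_1'\in Y_+$ so large that the points $y_1<\bar y$ defined by $t(y_1,y_1')=\theta_1$ and $t(\bar y,y_1')=\theta_2$ lie in $Y_-$. This is possible by (D1). For $y_2\in[y_1,\bar y]$, define $y_2'\ge y_1'$ by $t(y_2,y_2')=\theta_2$.

As $y_2$ crosses this interval, $t(y_1,y_2')-t(y_2,y_1')$ moves continuously from $\theta_2-\theta_1$ to $\theta_1-\theta_2$. At some interior point the two thresholds therefore have a common value $\theta\in(\theta_1,\theta_2)$. The identity

$$f_{y_1,y_1'}+f_{y_2,y_2'}=f_{y_1,y_2'}+f_{y_2,y_1'}$$

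and (5) show that $\psi_\theta\in\operatorname{span}(\psi_{\theta_1},\psi_{\theta_2})$.

The set of $\theta\in[\theta_1,\theta_2]$ with $\psi_\theta$ in this span is closed and contains both endpoints. By the argument just given, it contains a third point between any two of its points. It is therefore the whole interval. Distinct $\psi_\theta$ have distinct zeros, so any two are independent. Hence the $\psi_\theta$, $\theta\in U$, span a two-dimensional space $V_U$. A member vanishing at $\theta$ is a multiple of $\psi_\theta$, so a nonzero member has at most one zero.

Each $y\in Y_-$ has a partner $y'\in Y_+$ with threshold $\theta_0$, and conversely. By (5) and the continuity of $t$, the class of $d(\cdot,y)|_U$ modulo $V_U$ is locally constant on $Y$ and agrees at partners. Thus $f_{y,y'}|_U\in V_U$ for all $y,y'\in Y$.

*Step 2: The local spaces fit together.* For a bounded open interval $I$, let $V(I)$ be spanned by the functions $f_{y,y'}|_I$ with $y,y'\notin I$. Apply Step 1 with $v$ small. Every point of $I$ then has a neighborhood $U\subset I$ on which $V(I)$ restricts into $V_U$. By connectedness, a member of $V(I)$ that vanishes on a subinterval vanishes on all of $I$. In particular, $\dim V(I)\le2$.

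By (D1), every $\theta\in I$ is the threshold of a pair outside $I$. Hence $\dim V(I)=2$, and each nonzero member has at most one zero, at which it changes sign. For $I\subset I'$, restriction from $V(I')$ to $V(I)$ is injective and therefore bijective. So all these spaces are restrictions of one two-dimensional space $V$ of continuous functions on $\mathbb R$, with the same property of zeros.

Fix a norm on $V$. For each $\theta$ take the unit vector having the sign of $x-\theta$, and let $w$ be a limit point as $\theta\to-\infty$. Then $w$ is nonzero and nonnegative. It has no zero, since it would change sign there. Complete $w$ to a basis $w,w\sigma$. For every constant $k$, the function $w(\sigma-k)$ has at most one zero. Thus $\sigma$ is injective, and we may take it to be increasing.

*Step 3: There are no corners.* Define $e(\sigma(x),\sigma(y))=d(x,y)/w(x)$, and from now on let $x,y$ range over the open interval $\sigma(\mathbb R)$. Step 2 says that $e(\cdot,y)-e(\cdot,y')$ is affine on every interval avoiding $y$ and $y'$. The second part of Lemma 3 then gives $e(x,y)=o(|x-y|)$ as $x\to y$.

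Fix $y_0$ and put $\Phi=e(\cdot,y_0)$. For $y\ne y_0$, these two facts show that $\Phi$ has right derivative

$$\frac{\Phi(y+\delta)-e(y+\delta,y)-\Phi(y)}{\delta}$$

at $y$, for any small $\delta>0$. This expression is continuous in $y$. A continuous function with a continuous right derivative is differentiable, so $\Phi$ is differentiable away from $y_0$. At $y_0$ its derivative is zero.

Since $y_0$ was arbitrary, every $e(\cdot,y)$ is differentiable. The piecewise affine function $\Phi-e(\cdot,y)$ is therefore affine, and it is the tangent to $\Phi$ at $y$. This is (1). Finally, $e>0$ off the diagonal, so $\Phi$ is strictly convex. ■

*Corollary 1:* Under the hypotheses of Theorem 1, $d(x,y)=\rho(x-y)$ has the interval property if and only if $\rho(z)$ is a positive multiple of

$$z^2\qquad\text{or}\qquad\int_0^z(e^{\mu v}-e^{-\nu v})\,dv\quad(\mu,\nu\ge0,\ \mu+\nu>0).$$

Up to scale, the even solutions are $z^2$ and $\cosh(\mu z)-1$, and only $z^2$ has polynomial growth.

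*Proof:* If (1) holds, the functions $f_{y,y'}$ span a two-dimensional space $V$ whose nonzero members have at most one zero. Here $V$ is also translation invariant. A finite-dimensional translation-invariant space of continuous functions on $\mathbb R$ is the solution space of a homogeneous linear differential equation with constant coefficients [12]. The equation has order two, and its characteristic roots are real because its solutions do not oscillate.

For a smooth, compactly supported probability density $\chi$, we have $\rho-\rho*\chi\in V$. Hence $\rho$ is smooth. Its derivative lies in $V$, being a limit of difference quotients, and $\rho'(0)=0$. So $\rho'$ is a positive multiple of $ze^{\mu z}$ or of $e^{\mu z}-e^{-\nu z}$ with $\mu+\nu>0$. Unboundedness on both sides forces $\mu=0$ in the first case and $\mu,\nu\ge0$ in the second.

Conversely, for the exponential family displayed, $f_{y,y'}(x)=\int_y^{y'}\rho'(x-v)\,dv$ is $e^{-\nu x}$ times an affine function of $e^{(\mu+\nu)x}$. Every canonical code is therefore an interval code, as it is for $z^2$. ■

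### B. Two-Resolution Codes Admit Exactly the Powers from 2 to 3

*Theorem 2:* Fix $R_1,R_2\ge1$ and $\gamma>0$. The measure $|x-y|^\gamma$ has the interval property for two-resolution codes at these rates if and only if $2\le\gamma\le3$.

For $\gamma>2$, the cost functions of two indices can cross several times, so re-encoding alone does not prove the positive part. We show that whenever two cells interleave, the code can be improved by also moving their second-stage codewords. The following estimates are needed.

*Lemma 4:* Let $2<\gamma\le3$ and $G(z)=|z+1|^\gamma-|z-1|^\gamma$. On $z>0$:

(a) $G(z)/z$ is strictly increasing, $G(z)/z^{\gamma-1}$ is strictly decreasing, both have infimum $2\gamma$, and $G(z)\le\frac83\gamma\max\{z,z^{\gamma-1}\}$.

(b) $(z+\frac12)G'(z)>(\gamma-1)G(z)$.

(c) $zG'(z)-G(z)\le2\gamma(\gamma-2)z^{\gamma-1}$.

*Proof:* We have $G(0)=0$, $G'(0)=2\gamma$, and $G''>0$ on $(0,\infty)$. Also $G(z)=z^\gamma G(1/z)$ and $G(1)=2^\gamma\le\frac83\gamma$. These facts give (a).

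For $z\le\frac12$, (b) follows from $(z+\frac12)G'\ge2zG'>2G$. For $z>\frac12$, the difference between its two sides is

$$\gamma(\gamma-1)\int_{-1}^1(\tfrac12-v)\,|z+v|^{\gamma-2}\,dv.$$

On $[-\frac12,1]$ the weight $(z+v)^{\gamma-2}$ is nonnegative and concave, so its ratio to $v+\frac12$ is nonincreasing. Since $\int_{-1/2}^1(\frac12-v)(v+\frac12)\,dv=0$, this part of the integral is nonnegative. The remaining part is positive.

For (c), put $k(v)=G'(v)-2\gamma$. The ratio $k(v)/v^{\gamma-2}$ is nondecreasing. For $v\le1$, this follows from

$$k(v)=2\gamma\sum_{i\ge1}\binom{\gamma-1}{2i}v^{2i},$$

whose coefficients are nonnegative. For $v\ge1$, it follows by concavity from $G'(v)/v^{\gamma-2}=\gamma(\gamma-1)\int_{-1}^1(1+u/v)^{\gamma-2}\,du$. Integrating gives $G(v)/v\le2\gamma+k(v)/(\gamma-1)$. With $v=1/z$, we obtain

$$zG'(z)-G(z)=z^{\gamma-1}\big[(\gamma-1)G(v)/v-G'(v)\big]\le2\gamma(\gamma-2)z^{\gamma-1}.\qquad■$$

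*Proof of Theorem 2:* We first construct counterexamples outside $[2,3]$.

For a large $A$, begin a list with the $K_1$ symbols $-A,A,2A,\dots,(K_1-1)A$. By Lemma 1, they lead the first-stage cells. Next list symbols very close to them, so as to fill all second-stage cells except a cell $r$ under $A$ and a cell $s$ under $-A$. Then list the symbol $1$, which takes $r$.

Set $q(1)/q(2)=\lambda/(2\gamma A^{\gamma-1})$. Measure each symbol's cost in units of $q(2)$, after subtracting its least first-stage cost. Let $\zeta\to0$ in Lemma 1, and then let $A\to\infty$. The cost of a fixed $x$ tends to

$$\lambda x^-+|x-1|^\gamma\ \text{ in }r,\qquad\lambda x^++|x-y|^\gamma\ \text{ in }s,$$

and to infinity in every other cell. Here $x^\pm=\max\{\pm x,0\}$, and $y$ is the second-stage codeword of $s$. The comparisons below are strict, so they hold for large $A$ and sufficiently small $\zeta$.

*Case $\gamma<2$.* Take $\lambda=\frac14$, and list $2$ and then a large $L$. The symbol $2$ takes the vacant cell $s$, since $\frac12<1$. The symbol $L$ joins $r$, since $(L-1)^\gamma<L/4+(L-2)^\gamma$. Thus $r=\{1,L\}$ in every optimal code, and this cell omits $2$.

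*Case $\gamma>3$.* Add the symbols $-1$ and $L$, with negligible total probability and with $p(L)/p(-1)=\epsilon=L^{-(\gamma+1)/2}$. Take $\lambda=\epsilon(L-1)^\gamma$. No earlier symbol uses $s$. An optimal code therefore chooses $y$ and the indices of these two symbols to minimize their combined cost.

In units of $p(-1)$, this cost is at least $\lambda$ if either symbol is in $r$. With both in $s$ and $y=3$, it is $4^\gamma+\epsilon(\lambda L+(L-3)^\gamma)$. This is less than $\lambda$ provided that

$$4^\gamma/\epsilon+\lambda L<(L-1)^\gamma-(L-3)^\gamma.$$

The left side is $O(L^{(\gamma+1)/2})$, and the right side is asymptotic to $2\gamma L^{\gamma-1}$. Since $\gamma>3$, the inequality holds for large $L$. Thus $s=\{-1,L\}$ in every optimal code, and this cell omits $1$.

*Case $2\le\gamma\le3$.* For $\gamma=2$, cost differences are affine and every canonical code is an interval code. Let $\gamma>2$ and $\phi(z)=|z|^\gamma$. Suppose that two finest cells of a canonical optimal code interleave.

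Their cost difference is not monotone, whereas every $f_{y,y'}$ is. So $q(1),q(2)>0$, and one cell, $r$, has a strictly larger first-stage codeword and a strictly smaller second-stage codeword than the other, $s$. After translating and scaling, the two codewords of $r$ are $A$ and $y_r=\tau-1$. Those of $s$ are $-A$ and $y_s=\tau+1$, where $A>0$. Reflecting the line and exchanging the names if necessary, we may assume $\tau\ge0$.

Put $F(x)=\frac{q(1)}{q(2)}[\phi(x+A)-\phi(x-A)]$. In units of $q(2)$, and up to a common term, the costs in $r$ and $s$ are

$$F^-(x)+\phi(x-y_r)\qquad\text{and}\qquad F^+(x)+\phi(x-y_s).$$

Their difference $\Delta(x)=G(x-\tau)-F(x)$ is nonpositive on $r$ and nonnegative on $s$. Since $y_s$ is optimal, $s$ contains a symbol $x\ge\tau+1$.

The odd function $F$ is a positive multiple of $G(x/A)$. So on $x>0$, the ratio $F(x)/x$ increases strictly from some $\lambda>0$, and $F(x)/x^{\gamma-1}$ decreases strictly to some $\mu>0$. Lemma 4 gives

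$$F(x)\le\tfrac43\max\{\lambda x,\mu x^{\gamma-1}\},\qquad xF'(x)\le F(x)+(\gamma-2)\mu x^{\gamma-1}.\tag{6}$$

Put $m=\min\{\tau,1\}$ and $c=|\tau-1|=\tau+1-2m$. Define *Move 1* as follows. Set $(y_r,y_s)=(c,\tau-1)$, send the negative symbols of $r\cup s$ to $s$, and send the rest to $r$. No symbol originally in $r$ loses. A negative symbol $-v\in s$ gains $G(v+\tau)>0$. A nonnegative symbol $x\in s$ gains

$$F(x)+\phi(x-\tau-1)-\phi(x-c).$$

*Step 1: If $\tau<\frac12$, then $\mu<2\gamma\tau$.* Otherwise, convexity gives, for $x\ge0$,

$$\phi(x-c)-\phi(x-\tau-1)\le2\tau\phi'(x-c)\le2\gamma\tau x^{\gamma-1}\le F(x).$$

The last inequality is strict for $x>0$, so Move 1 improves the code, a contradiction.

In particular $\tau>0$. Hence $\Delta<0$ on $[0,\tau]$, and every nonnegative symbol of $s$ exceeds $\tau$.

*Step 2: The cell $s$ has no negative symbol.* Suppose that it has one. Every negative $-v\in s$ satisfies $F(v)>G(v+\tau)$. Indeed, if equality held, we could move $-v$ to $r$ at no cost. Then $y_s$ would be optimal for both $s$ and $s\setminus\{-v\}$, which is impossible because $\phi'(-v-y_s)\ne0$.

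Let $\xi\in(0,1)$ be the minimum of $G(v+\tau)/F(v)$ over these symbols, attained at $v=u$. Put $B=c+2m/\xi$, so that $(1-\xi)c+\xi B=\tau+1$. *Move 2* starts from the original code, sets $y_s=B$, and sends the negative symbols of $s$ to $r$.

Average the gains of Moves 1 and 2 with weights $1-\xi$ and $\xi$. Symbols of $r$ do not lose. A negative $-v\in s$ gains $G(v+\tau)-\xi F(v)\ge0$. A positive $x\in s$ gains

$$(1-\xi)F(x)-\big[(1-\xi)\phi(x-c)+\xi\phi(x-B)-\phi(x-\tau-1)\big].$$

The two-point distribution on $\{c,B\}$ has variance $4m^2(1-\xi)/\xi$. Also $|x-y|\le D:=\max\{x,B-x\}$ for $y\in[c,B]$. By Taylor's theorem, the gain is positive if

$$\xi F(x)>2\gamma(\gamma-1)m^2D^{\gamma-2}.\tag{7}$$

We prove (7) for every positive $x\in s$. One of the two moves then improves the code, which is the required contradiction.

Suppose first that $\tau\ge\frac12$. By Lemma 4(b), $G(z)/(z+\tau)^{\gamma-1}$ increases strictly to $2\gamma$. Thus $F(x)\le G(x-\tau)<2\gamma x^{\gamma-1}$, while $F(u)>G(u+\tau)>2\gamma u^{\gamma-1}$. It follows that $x>u$. Using $(u+\tau)^{\gamma-1}\ge(\gamma-1)\tau^{\gamma-2}u$, we get

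$$\xi F(x)\ge\frac xu\,G(u+\tau)>2\gamma(\gamma-1)\tau^{\gamma-2}x.\tag{8}$$

Consequently $1<1/\xi<(x/\tau)^{\gamma-2}/(\gamma-1)$. Since $\gamma-1\ge2^{\gamma-2}$, this gives $x>2\tau$, and then

$$\frac{2m}{\xi}\le\frac{2\tau^{3-\gamma}x^{\gamma-2}}{\gamma-1}\le x.$$

As $c\le\tau$, we have $B<2x$ and $D=x$. Now (7) follows from (8) and $m^2x^{\gamma-2}\le\tau x^{\gamma-2}\le\tau^{\gamma-2}x$.

Suppose next that $\tau<\frac12$. By Step 1, $\mu<\gamma$, so $F(u)>2\gamma u^{\gamma-1}>\frac43\mu u^{\gamma-1}$. Then (6) gives $F(u)\le\frac43\lambda u$, and

$$\xi F(x)\ge\xi\lambda x\ge\frac{3x}{4u}\,G(u+\tau)>\tfrac32\gamma x.\tag{9}$$

Put $X=\max\{1,x\}$. Lemma 4(a) gives $F(x)\le G(x-\tau)\le\frac83\gamma(x-\tau)X$. Together with (9), this yields

$$1<1/\xi<2(x-\tau)X/x.$$

Hence $1/\xi<2X$. Also $x>2\tau X$: this follows from the display if $x\le1$, and from $\tau<\frac12$ if $x>1$. Therefore $B-x\le(1-\tau)X+4\tau X-2\tau X\le\frac32X$, and so $D^{\gamma-2}\le\frac32X$. The right side of (7) is at most $6\gamma\tau^2X\le3\gamma\tau X<\frac32\gamma x$. Thus (9) proves (7).

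*Step 3: At every zero $x>\tau$ of $\Delta$, we have $\Delta'(x)>0$.* Put $z=x-\tau$, so that $G(z)=F(x)$. If $\tau\ge\frac12$, Lemma 4(b) gives $xG'(z)>(\gamma-1)F(x)\ge xF'(x)$.

If $\tau<\frac12$, then (6) and Step 1 give

$$xF'(x)<G(z)+2\tau(\gamma-2)\gamma x^{\gamma-1}.\tag{10}$$

When $z\le\frac12$, we have $x<1$ and $xG'(z)=zG'(z)+\tau G'(z)\ge G(z)+2\tau\gamma$, which is at least the right side of (10). When $z>\frac12$, Lemma 4(b) gives both

$$xG'(z)=(1-2\tau)zG'(z)+2\tau(z+\tfrac12)G'(z)\ge G(z)+2\tau(\gamma-2)G(z)$$

and $G(z)\ge G(\frac12)(z+\frac12)^{\gamma-1}\ge\gamma x^{\gamma-1}$. Again $xG'(z)$ is at least the right side of (10). This proves Step 3.

By Steps 1 and 2, every symbol of $s$ exceeds $\tau$. By Step 3, $\Delta$ is strictly positive to the right of any such symbol. So all of $r$ lies to the left of all of $s$, contradicting the assumption that they interleave. ■

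## IV. Implications for Code Design

At fixed rates, the algorithm of [1] searches the $O(N^{K-1})$ encoders of interval codes. Theorems 1 and 2 identify, within their scope, exactly when this search always contains an optimum. For a weighted Bregman divergence, the distortion of a cell is determined by the sums of $pw$, $pw\sigma$, and $pw\,\Phi(\sigma)$ over the cell, so cells can be merged as in [1]. For two-resolution codes with $2<\gamma\le3$, each cell instead requires a one-dimensional convex minimization.

The next example shows that an arbitrarily small perturbation of squared error can produce arbitrarily fragmented codecells.

*Example 1:* Fix multiple description rates as in Theorem 1, and let $\rho(z)=z^2+\epsilon(1-\cos z)$ with $0<\epsilon<2$. This function is even, analytic, and strictly convex, and $z^2\le\rho(z)\le(1+\epsilon/2)z^2$. For $d(x,y)=\rho(x-y)$,

$$f_{-y,y}(x)=4xy+2\epsilon\sin y\sin x.$$

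In Lemma 2, take $\theta=0$ and let $c'=-c$ be a large multiple of $2\pi$. Put $a'=-a=c'+\pi/2$ and $\lambda=a'/c'$. Then $h(x)=2\epsilon\sin x$ and $W=(-c'/2,c'/2)$.

Given any sign word of length $n$, let $T$ consist of the points $2\pi i\pm\pi/2$, $1\le i\le n$, with the prescribed signs. Every optimal code divides these $n$ consecutive symbols between two finest cells according to the word. Here $N=K+n$, so a finest cell can be forced to contain at least $(N-K)/2$ separate intervals.

The ranks of these symbols in the alphabet can be kept the same for all words. Hence a list of partitions of $\{1,\dots,N\}$ that contains an optimal finest partition for every source and every $q$ must have at least $2^{N-K-1}$ members. □

The distortion penalty in Example 1 is small. For large powers, it can be arbitrarily large.

*Theorem 3:* Let $d(x,y)=|x-y|^\gamma$ with $\gamma\ge1$. For all sources, rates, and $q$, the best interval code has distortion at most $10^{\gamma/2}$ times the optimum. For two descriptions with $R_1=R_2=2$, there are an eleven-symbol source and a $q$ for which this ratio is at least $1.01^\gamma/21$.

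*Proof:* Take an optimal decoder, and let $Y_r$ be the random reproduction of index $r$ under $q$. Define

$$n_r(x)=(E|x-Y_r|^\gamma)^{1/\gamma},\qquad\tilde n_r(x)^2=(x-EY_r)^2+n_r(EY_r)^2.$$

Jensen's and Minkowski's inequalities give $|x-EY_r|\le n_r(x)$, $n_r(EY_r)\le2n_r(x)$, and $n_r(x)\le|x-EY_r|+n_r(EY_r)$. Hence $n_r\le\sqrt2\,\tilde n_r\le\sqrt{10}\,n_r$. Encode each $x$ by the first minimizer of $\tilde n_r(x)^2$. Differences of these functions are affine, so the result is an interval code. This proves the upper bound.

For the lower bound, give each symbol a tolerance $\kappa_x$ as follows.

| Symbols | $\pm206,\ \pm100$ | $\pm60,\ \pm40,\ \pm2$ | $12$ |
|---|---|---|---|
| $\kappa_x$ | $1$ | $204$ | $218$ |

Let $p(x)\propto\kappa_x^{-\gamma}$ and $q(b)\propto\omega_b^\gamma$, where $(\omega_{00},\omega_{10},\omega_{01},\omega_{11})=(0,1,2,25)$. Then $J$ is proportional to

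$$\Sigma=\sum_{x,b}\big(\omega_b|x-\beta_b(\alpha(x)_b)|/\kappa_x\big)^\gamma.$$

Use $\pm206,\pm100$ as both the row and the column codewords, and put those four symbols on the diagonal. Put $-60$ and $-40$ in $(-206,-100)$ and $(100,-100)$, and place $60$ and $40$ symmetrically. Put $2$ in $(206,-100)$. Put $-2$ and $12$ together in $(-206,100)$, with central codeword $5$. Singleton cells reproduce their symbols exactly. At most 21 terms of $\Sigma$ are nonzero, and each is at most $1$.

Now consider any code with $\Sigma<1.01^\gamma$, so that every weighted error is below $1.01\kappa_x$. The four symbols of tolerance $1$ lie in different rows and different columns, which we name after them. A symbol $x$ in row $y$ and column $y'$ must satisfy

$$\max\{|x-y|,\ 2|x-y'|\}<1.01(\kappa_x+1).\tag{11}$$

The right side is below $208$ for tolerance $204$ and below $224$ for tolerance $218$. Two symbols sharing an entry are less than $1.01\cdot422/25<18$ apart, so only $-2,2,12$ can share.

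By (11), the symbols $-100,-60,-40$ use column $-100$ and avoid row $206$. They fill the other three entries of that column. Symmetrically, $100,60,40$ fill column $100$ except for row $-206$. The symbols $-2,2,12$ cannot use columns $\pm206$, so only $(-206,100)$ and $(206,-100)$ remain. By (11), $-2$ and $12$ must use the first entry, and $2$ must use the second. The code is not an interval code. Every interval code therefore has $\Sigma\ge1.01^\gamma$. ■

## V. Conclusions

Under the hypotheses of Theorem 1, optimal multiple description codes can always be given convex finest cells only when distortion differences cancel as they do for squared error. This singles out the weighted Bregman divergences. Two-resolution codes keep the property without that cancellation, and among power distortions they keep it exactly for $2\le\gamma\le3$. These results limit the search in [1]; they are not hardness results for other algorithms.

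We have not characterized the distortion measures for two one-bit descriptions, or the general distortion measures for multiresolution codes. With three or more resolutions, the counterexamples of Theorem 2 persist by merging stages, but the range $2<\gamma\le3$ remains open.
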